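# Beyond the Dirac Comb: Bounds on the Spark of Kerdock Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—The extended Kerdock frame is a union of $M+1$ mutually unbiased bases in dimension $M=2^m$. Its coherence forces every null vector to have at least $\sqrt M+1$ non-zero entries, and for even $m$ the Dirac comb of a binary self-dual code has $2\sqrt M$. This paper closes the factor of two for even $m$ with $m/2$ composite. The spark is then $(1+o(1))\sqrt M$, and it is at most $\sqrt M+M^{1/4}$ when $4$ divides $m$. The new null vectors come from self-orthogonal codes over a subfield, and they span the null space. For the same $m$, they determine the exponent of the failure probability of Basis Pursuit on random signed supports of size $3\sqrt M\le k=o(M/\log M)$. Two arithmetic obstructions limit further improvement. The value $\sqrt M+1$ is not attained for any even $m$, and for odd $m\ge3$ the spark lies between $1.11\sqrt M$ and $1.77\sqrt M$.**

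## I. Introduction

Compressed sensing (CS) seeks to recover a $k$-sparse vector $\alpha$ from $f=\Phi\alpha$, where $\Phi$ is an $M\times N$ matrix. Sparse vectors in the null space of $\Phi$ limit recovery in both of the usual frameworks.

**Worst-case CS:** Recovery of every $k$-sparse vector requires $2k$ to be smaller than the spark, which is the least number of linearly dependent columns. Jafarpour, Duarte and Calderbank [1] studied this limit for extended Delsarte-Goethals frames. At order $r=0$ these are the extended Kerdock frames, with coherence $1/\sqrt M$ and hence spark at least $\sqrt M+1$. For even $m$, they used binary self-dual codes to produce null vectors with $2\sqrt M$ non-zero entries, in analogy with the Dirac comb [2].

**Average-case CS:** A random signed support of size $k=O(M/\log M)$ can be recovered with probability $1-1/N$, as shown in [1] using [3], [4]. Sparse null vectors put a floor under the failure probability. For spikes and sines, Tropp [5] located this floor between $\exp(-M^{1/2+\epsilon})$ and $\exp(-M^{1/2-\epsilon})$.

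In this paper, we ask how sparse a null vector of the extended Kerdock frame can be. We prove the following.

(i) If $m$ is even and $m/2$ is composite, the spark is $(1+o(1))\sqrt M$. It is at most $\sqrt M+M^{1/4}$ if $4\mid m$, and at most $\frac98\sqrt M$ for every even $m\ge20$. In each case the null space has a basis of vectors this sparse.

(ii) Any $M$ columns from distinct bases are linearly independent. As a result, the spark is at least $\sqrt M+2$ for even $m$.

(iii) For odd $m\ge3$, the spark lies between $1.11\sqrt M$ and $1.77\sqrt M$. A real null vector has at least $1.29\sqrt M$ non-zero entries.

(iv) If $m$ is even, $m/2$ is composite and $3\sqrt M\le k=o(M/\log M)$, then Basis Pursuit fails on a random signed support with probability $(k/N)^{(1/2+o(1))\sqrt M}$.

The closest earlier work concerns the Gribonval–Nielsen bound for unions of bases [6]. For $q$ a power of two, Shen, Yu, Shen and Li [7] designed unions of $q+1$ bases in dimensions $q^2$ and $q^4$ that attain this bound. Zhang and Ge [8] extended this to all even powers of $q$. Our subfield null vectors have the same weights as theirs. The difference is that our matrix is prescribed, and contains a complete set of $M+1$ unbiased bases. This is a real restriction: by (ii), the configuration of [7] in dimension $q^2$ does not occur in it.

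Section II fixes notation. Section III constructs the null vectors, and Section IV shows that they span the null space. Section V proves the lower bounds. Section VI treats random supports, and Section VII lists what remains open.

## II. Background and Notation

### A. Spark, Coherence and Recovery

The *weight* of a vector is its number of non-zero entries. A vector is *flat* if these entries all have the same modulus. Thus $\mathrm{spark}(\Phi)$ is the least weight of a non-zero complex null vector. We write $\mathrm{spark}_{\mathbb R}(\Phi)$ for the least weight of a non-zero real null vector, so that $\mathrm{spark}(\Phi)\le\mathrm{spark}_{\mathbb R}(\Phi)$.

Basis Pursuit minimizes $\|z\|_1$ subject to $\Phi z=f$. It recovers every vector supported on $S$ if $\|h_S\|_1<\frac12\|h\|_1$ for all non-zero null vectors $h$.

*Theorem 2.1 ([6], [9]):* Let $\Phi$ have unit columns and coherence $\mu$. Basis Pursuit recovers every $k$-sparse vector if $k<\frac12(1+1/\mu)$. If $\Phi$ is a union of $L$ orthonormal bases, then $\mathrm{spark}(\Phi)\ge\left(1+\frac1{L-1}\right)/\mu$.

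### B. Kerdock Frames

Let $F=\mathbb F_M$, and let $\mathrm{Tr}$ be the trace from $F$ to $\mathbb F_2$. For $\lambda\in F$, let $\mathcal Q_\lambda$ be the set of maps $Q:F\to\mathbb Z_4$ with
$$Q(x+y)=Q(x)+Q(y)+2\,\mathrm{Tr}(\lambda xy).$$
If $P_\lambda$ is the binary matrix of the form $\mathrm{Tr}(\lambda xy)$, then $\mathcal Q_\lambda$ consists of the $M$ maps $x^\top P_\lambda x+2b^\top x$. The matrices $P_\lambda$ form the Kerdock set $DG(m,0)$ [10]. The set is introduced for odd $m$ in [1], but this definition applies to every $m$.

Put $\varphi_Q(x)=i^{Q(x)}/\sqrt M$ and $\mathcal B_\lambda=\{\varphi_Q:Q\in\mathcal Q_\lambda\}$. Let $\mathcal B_\infty$ be the standard basis. These $M+1$ orthonormal bases are mutually unbiased: columns from different bases have inner product of modulus $\mu=1/\sqrt M$ [11]. Their union is the *extended Kerdock frame* $\Phi$, with $N=M(M+1)$ columns. We write $1_Y$ for the indicator vector of $Y\subseteq F$.

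## III. Null Vectors from Self-Orthogonal Codes

The Dirac comb expands the indicator of a subspace in two bases. We instead expand the indicator of the common zeros of several quadratic forms, using one basis for each form.

*Definition 3.1:* Let $Y$ and $\Lambda$ be binary subspaces of $F$. A *quadratic system* on $(Y,\Lambda)$ is a family of maps $g_\lambda:Y\to\mathbb F_2$, depending linearly on $\lambda\in\Lambda$, such that
$$g_\lambda(x+y)=g_\lambda(x)+g_\lambda(y)+\mathrm{Tr}(\lambda xy).$$
Its *zero set* is $Z=\{x\in Y:g_\lambda(x)=0\text{ for all }\lambda\in\Lambda\}$.

*Lemma 3.1:* Given a quadratic system, let $Y$ have codimension $s$ and let $\Lambda$ have dimension $d$. Then
$$\sum_{\lambda\in\Lambda}\ \sum_{Q\in\mathcal Q_\lambda:\ Q|_Y=2g_\lambda}\varphi_Q=\frac{2^{s+d}}{\sqrt M}\,1_Z.\tag{1}$$
This gives a real null vector of weight $2^{s+d}+|Z|$. The vector is flat if $2^{s+d}=\sqrt M$.

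*Proof:* Fix $\lambda$ and $Q_0\in\mathcal Q_\lambda$. The map $Q_0-2g_\lambda$ from $Y$ to $\mathbb Z_4$ is additive, so it is twice a linear functional on $Y$. This functional has $2^s$ extensions to $F$. Hence exactly $2^s$ members of $\mathcal Q_\lambda$ agree with $2g_\lambda$ on $Y$.

These members differ from one another by twice the functionals that vanish on $Y$. The inner sum in (1) is therefore $2^sM^{-1/2}1_Y(-1)^{g_\lambda}$. Since $g_\lambda$ is linear in $\lambda$, the sum of $(-1)^{g_\lambda(x)}$ over $\Lambda$ is $2^d$ for $x\in Z$ and zero for $x\in Y\setminus Z$. ∎

Our first system makes $Z$ a self-orthogonal code over a subfield.

*Theorem 3.1:* Let $m=nt$ with $n\ge3$, and let $q=2^t$. Then $\Phi$ has a real null vector of weight
$$q^{\lceil n/2\rceil}+q^{\lfloor n/2\rfloor-1}.$$
If $n$ is even, this vector is flat and its weight is $(1+1/q)\sqrt M$.

*Proof:* Let $E\subset F$ be the subfield of order $q$, and let $B(x,y)=\mathrm{Tr}_{F/E}(xy)$. This is a non-degenerate symmetric form over $E$, and $B(x,x)=B(1,x)^2$. So $B$ is alternating on the hyperplane $V=1^\perp$. The radical of $B$ on $V$ is $R=V\cap E$, which is zero for odd $n$ and equals $E$ for even $n$.

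Write $V$ as the orthogonal sum of $R$ and hyperbolic planes $\langle e_j,f_j\rangle$, $1\le j\le\ell$, with $B(e_j,f_j)=1$. Since $n\ge3$, we have $\ell\ge1$. Define the $E$-subspaces
$$U=R\oplus\langle e_2,\dots,e_\ell\rangle,\qquad Y=U\oplus\langle e_1,f_1\rangle.$$
Then $B(U,Y)=0$ and $\dim_EU=\lfloor n/2\rfloor-1$. The codimension of $Y$ over $E$ is $\lceil n/2\rceil-1$.

Choose $\delta\in E$ such that $X^2+X+\delta$ is irreducible over $E$. For $u\in U$ and $a,b\in E$, set
$$\nu(u+ae_1+bf_1)=a^2+ab+\delta b^2.$$
Then $\nu(x+y)=\nu(x)+\nu(y)+B(x,y)$ on $Y$, and $\nu$ vanishes exactly on $U$. Hence $g_\lambda=\mathrm{Tr}_{E/\mathbb F_2}(\lambda\nu)$, for $\lambda\in\Lambda=E$, is a quadratic system with zero set $U$. Apply Lemma 3.1, with $2^{s+d}=q^{\lceil n/2\rceil}$. ∎

*Remark 3.1:* For even $n$, the vector uses $q+1$ bases. By Theorem 2.1 it is a sparsest null vector on any $q+1$ bases. The case $n=2$ would give weight $\sqrt M+1$, but then $V$ contains no hyperbolic plane. Section V shows that no other construction reaches this weight.

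When $m/2$ is prime, the only choice with $n\ge4$ even is $t=1$, which gives $\frac32\sqrt M$. The next system does better, because $\Lambda$ need not be a field.

*Theorem 3.2:* For every even $m\ge20$, $\Phi$ has a flat real null vector of weight $\frac98\sqrt M$.

*Proof:* Let $K\subset F$ be the subfield of order $\sqrt M$, with trace $\mathrm{tr}:K\to\mathbb F_2$. Choose $\omega\in F$ with $\mathrm{Tr}_{F/K}(\omega)=1$. For $\lambda,u,a,u',a'\in K$ we have
$$\mathrm{Tr}\big(\lambda(u+a\omega)(u'+a'\omega)\big)=\mathrm{tr}\big(\lambda(ua'+u'a+aa')\big).\tag{2}$$

Let $\theta$ generate the field $K$. The powers $1,\theta,\dots,\theta^9$ are linearly independent over $\mathbb F_2$, since $m/2\ge10$. Every element of $K$ is a square, so there is a non-zero $\gamma\in K$ such that, for $0\le j\le9$, $\mathrm{tr}(\gamma^2\theta^j)=1$ exactly when $j=4$.

Let $(\lambda_1,\lambda_2,\lambda_3)=(1,\theta,\theta^3)$. Three exponents from $\{0,1,3\}$ sum to $4$ only if they are distinct. Therefore
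$$\mathrm{tr}(\gamma^2\lambda_j\lambda_l\lambda_p)=1\iff\{j,l,p\}=\{1,2,3\}.\tag{3}$$

Let $\Lambda$ be the binary span of the $\lambda_j$, and let $Y=K\oplus\gamma\Lambda\omega$. Write $a\in\gamma\Lambda$ as $\gamma\sum_ja_j\lambda_j$ with $a_j\in\mathbb F_2$, and define
$$r_1=a_2a_3+a_1+a_2,\qquad r_2=a_3a_1+a_2+a_3,\qquad r_3=a_1a_2+a_3+a_1.$$
By (3), $r_j(a+a')=r_j(a)+r_j(a')+\mathrm{tr}(\lambda_jaa')$. For $\lambda=\sum_jc_j\lambda_j$, put
$$g_\lambda(u+a\omega)=\mathrm{tr}\big(u\lambda(a+\gamma\lambda)\big)+\sum_jc_jr_j(a).$$
This is linear in $\lambda$, because squaring is additive. By (2) it is a quadratic system.

If $a\neq0$, take $\lambda=a/\gamma$. The trace term vanishes, and
$$g_\lambda(u+a\omega)=\sum_ja_jr_j(a)=1+(1+a_1)(1+a_2)(1+a_3)=1.$$
So $Z$ consists of the $u\in K$ with $\mathrm{tr}(u\gamma\lambda^2)=0$ for all $\lambda\in\Lambda$, and $|Z|=\sqrt M/8$. Apply Lemma 3.1 with $s=m/2-3$ and $d=3$. ∎

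## IV. The Null Space of Kerdock Frames

The Dirac comb is used in [1] to generate a basis of a null space. The sparser vectors above can play the same role.

*Theorem 4.1:* Let $h$ be a null vector from Theorem 3.1 or Theorem 3.2. The complex null space of $\Phi$ has a basis in which every vector has the same weight as $h$.

*Proof:* For a coefficient vector $z$, let $A(z)$ be the $M\times(M+1)$ matrix whose column $\lambda\in F\cup\{\infty\}$ is the part of $\Phi z$ contributed by $\mathcal B_\lambda$. The map $z\mapsto A(z)$ is a linear isomorphism. The vector $z$ is null exactly when every row of $A(z)$ sums to zero.

In both constructions, $x\mapsto(g_\lambda(x))_{\lambda\in\Lambda}$ maps $Y$ onto the dual space of $\Lambda$. To see this, take $x=ae_1$ in Theorem 3.1 and $x=u$ in Theorem 3.2. The vectors $1_Y(-1)^{g_\lambda}$ are therefore linearly independent, by the independence of characters. So $A(h)$ has rank $2^d$, and its row space consists of all zero-sum vectors supported on $\Lambda\cup\{\infty\}$.

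Time shifts $f(x)\mapsto f(x+a)$ and frequency shifts $f(x)\mapsto(-1)^{\mathrm{Tr}(bx)}f(x)$ permute each basis, up to powers of $i$. Multiplying $A(h)$ on the left by a product of such shifts thus gives a null vector of the same weight. These products span all $M\times M$ matrices. Hence the resulting vectors span all null vectors supported on the bases indexed by $\Lambda\cup\{\infty\}$.

Finally, multiplication by $i^{Q(x)}$ with $Q\in\mathcal Q_\beta$ takes $\mathcal B_\lambda$ to $\mathcal B_{\lambda+\beta}$, and preserves $\mathcal B_\infty$ up to phases. This gives the same conclusion for $(\beta+\Lambda)\cup\{\infty\}$, for every $\beta\in F$. Every zero-sum row is a sum of zero-sum rows supported on these sets. So null vectors with the weight of $h$ span the null space, and we may extract a basis. ∎

*Remark 4.1:* For two bases, the null space basis of [1] is also orthogonal. No comparably sparse orthogonal basis exists for the whole frame. The projector onto the null space is $I-\Phi^\dagger\Phi/(M+1)$, which has $N(N-M)$ non-zero off-diagonal entries. An orthogonal basis of $N-M$ vectors of weight at most $w$ accounts for at most $(N-M)w^2$ of them. Hence $w\ge\sqrt N>M$.

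## V. The Spark of Extended Kerdock Frames

Both lower bounds rest on one fact: a Gaussian integer of modulus $\sqrt M$ is a power of $i$ times $(1+i)^m$. We first reduce it modulo $1+i$, in the manner of the Oddtown argument [12].

*Theorem 5.1:* Any $M$ columns of $\Phi$ from $M$ distinct bases are linearly independent.

*Proof:* Multiply each column $\varphi_Q$ by $\sqrt M$, and each standard basis vector by $(1+i)^m$. The scaled columns have Gaussian integer entries and squared norm $M$. Two of them from different bases have inner product of modulus $\sqrt M$.

Divide the Gram matrix of the chosen columns by $(1+i)^m$. The off-diagonal entries become powers of $i$, and the diagonal entries become multiples of $1+i$. Modulo $1+i$, the result is $J-I$ over $\mathbb F_2$, where $J$ is the all-ones matrix. Since $M$ is even, $(J-I)^2=I$ over $\mathbb F_2$. The Gram matrix is therefore non-singular. ∎

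*Corollary 5.1:* If $m$ is even, then $\mathrm{spark}(\Phi)\ge\sqrt M+2$.

*Proof:* Let $h\ne0$ be a null vector of weight $w\le\sqrt M+1$. Choose $j$ with $|h_j|$ maximal, and suppose that $n_j$ of the $w$ columns lie in the basis of column $j$. Taking the inner product of $\Phi h=0$ with column $j$ gives
$$|h_j|\le\mu(w-n_j)|h_j|\le|h_j|.$$
Equality forces $n_j=1$ and $h$ flat. The same argument then applies to every $j$ in the support. So the $w\le M$ columns lie in distinct bases, which contradicts Theorem 5.1. ∎

For odd $m$, the phases of the inner products cannot all be aligned with a null vector, and this costs a constant factor.

*Theorem 5.2:* If $m$ is odd, then
$$\mathrm{spark}(\Phi)\ge\frac{\pi}{2\sqrt2}\sqrt M,\qquad \mathrm{spark}_{\mathbb R}(\Phi)\ge\Big(2-\frac1{\sqrt2}\Big)\sqrt M.$$

*Proof:* Since $m$ is odd, $(1+i)^m=2^{(m-1)/2}(\pm1\pm i)$. Hence every non-zero inner product of distinct columns $\varphi_Q,\varphi_{Q'}$ equals $\mu(\pm1\pm i)/\sqrt2$.

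For the first bound, multiply the standard basis by $e^{i\pi/4}$, which does not change the spark. Now every non-zero off-diagonal Gram entry has this form. Let $h\neq0$ be a null vector of weight $w$, with $h_j=|h_j|e^{i\theta_j}$. Expanding $\|\Phi h\|_2^2=0$ gives
$$\|h\|_2^2\le\frac{\mu}{\sqrt2}\sum_{j,l}|h_j||h_l|\,c(\theta_j-\theta_l),\tag{4}$$
where
$$c(\theta)=|\cos\theta|+|\sin\theta|=\frac4\pi-\frac8\pi\sum_{n\ge1}\frac{\cos4n\theta}{16n^2-1}.$$
For every $n$,
$$\sum_{j,l}|h_j||h_l|\cos4n(\theta_j-\theta_l)=\Big|\sum_j|h_j|e^{4ni\theta_j}\Big|^2\ge0.$$
So the right side of (4) is at most $\frac{2\sqrt2}{\pi}\mu\|h\|_1^2\le\frac{2\sqrt2}{\pi}\mu w\|h\|_2^2$. This proves the first bound.

For the second bound, return to the original frame and let $h\ne0$ be a real null vector. Let $b$ be its $\ell_1$ norm on $\mathcal B_\infty$, and let $a>0$ be its $\ell_1$ norm on the other columns. The real part of $\Phi^\dagger\Phi h=0$ shows that the entries on $\mathcal B_\infty$ have modulus at most $\mu a$, and the others at most $\mu(a/\sqrt2+b)$. With $x=b/a$, the weight is therefore at least
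$$\sqrt M\Big(x+\frac1{x+1/\sqrt2}\Big)\ge\Big(2-\frac1{\sqrt2}\Big)\sqrt M.\qquad∎$$

We now collect the bounds.

*Theorem 5.3:*

I. Let $m\ge4$ be even, and let $t$ be the largest proper divisor of $m/2$. Then
$$\sqrt M+2\le\mathrm{spark}(\Phi)\le\mathrm{spark}_{\mathbb R}(\Phi)\le(1+2^{-t})\sqrt M.$$
The upper bound equals $\sqrt M+M^{1/4}$ if $4\mid m$. It is $(1+o(1))\sqrt M$ as $m\to\infty$ with $m/2$ composite. If $m\ge20$, then also $\mathrm{spark}_{\mathbb R}(\Phi)\le\frac98\sqrt M$.

II. Let $m\ge3$ be odd. Then
$$\frac{\pi}{2\sqrt2}\sqrt M\le\mathrm{spark}(\Phi)\le\mathrm{spark}_{\mathbb R}(\Phi)\le\frac5{2\sqrt2}\sqrt M.$$

*Proof:* For Part I, use Corollary 5.1, Theorem 3.1 with $n=m/t\ge4$, and Theorem 3.2. If $4\mid m$ then $t=m/4$, and if $m/2$ is composite then $t\ge\sqrt{m/2}$. For Part II, use Theorem 5.2 and Theorem 3.1 with $t=1$. ∎

A null vector of weight $w$ yields two $\lceil w/2\rceil$-sparse vectors with the same measurements. So when $m$ is even and $m/2$ is composite, the worst-case threshold is $(\frac12+o(1))\sqrt M$, both for Basis Pursuit and for the best possible decoder.

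*Remark 5.1:* For $m\ge3$, deleting $\mathcal B_\infty$ does not change the complex spark. A sparsest null vector has weight at most $M$, so it misses some basis $\mathcal B_\beta$. If $\beta\ne\infty$, multiplication by $i^{Q(x)}$ with $Q\in\mathcal Q_\beta$ makes it miss $\mathcal B_0$. Now apply the Walsh transform with kernel $(-1)^{\mathrm{Tr}(xy)}$. It exchanges $\mathcal B_0$ and $\mathcal B_\infty$, and for $\lambda\ne0$ it takes $\mathcal B_\lambda$ to $\mathcal B_{1/\lambda}$ up to phases. Indeed, for $Q\in\mathcal Q_\lambda$,
$$\sum_xi^{Q(x)+2\mathrm{Tr}(xy)}=i^{-Q(y/\lambda)}\sum_xi^{Q(x)}.$$

## VI. Consequences for Average-Case Reconstruction

The new null vectors also determine how small the average-case failure probability can be.

*Theorem 6.1:* Let $m\to\infty$ through even integers with $m/2$ composite, and let $3\sqrt M\le k=o(M/\log M)$. Let $S$ be a uniformly random set of $k$ columns, and put $p=k/N$.

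I. The columns in $S$ are linearly dependent with probability $p^{(1+o(1))\sqrt M}$.

II. Let $\alpha$ have support $S$, arbitrary fixed non-zero magnitudes, and independent uniform signs. Then Basis Pursuit fails to recover $\alpha$ with probability $p^{(1/2+o(1))\sqrt M}$.

The upper bounds come from the following lemma. The supremum in its first step was bounded for subsampled unitary matrices in [13], by Gaussian comparison. Its last step is Maurey's empirical method, as used in [14].

*Lemma 6.1:* Let $k=o(M/\log M)$ and $\rho\in\{\frac12,1\}$. The probability that some non-zero null vector satisfies $\|h_S\|_1\ge\rho\|h\|_1$ is at most $p^{(\rho-o(1))\sqrt M}$.

*Proof:* The event is increasing in $S$, and $k$ is a median of the binomial distribution with parameters $N,p$. At the cost of a factor of two, we may therefore assume that the indicators $\delta_j$ of $j\in S$ are independent with mean $p$.

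Let $\mathcal N$ be the set of null vectors with $\|h\|_1\le1$, and let $\Gamma=\Phi^\dagger\Phi-I$. Every $h\in\mathcal N$ satisfies $h=-\Gamma h$, so $\|h\|_\infty\le\mu$.

*Step 1: expected mass.* Let $\xi_j=\varepsilon_j\delta_j$, where the $\varepsilon_j$ are independent uniform signs. Symmetrization and the contraction principle [15, Ch. 11] give
$$\mathbb E\sup_{h\in\mathcal N}\sum_j\delta_j|\mathrm{Re}\,h_j|\le p+2\,\mathbb E\sup_{h\in\mathcal N}\sum_j\xi_j\,\mathrm{Re}\,h_j\le p+2\,\mathbb E\|\Gamma^\top\xi\|_\infty.$$
The subgaussian maximal inequality gives $\mathbb E\|\Gamma^\top\xi\|_\infty\le2\mu\sqrt{2k\log2N}$. The same bounds hold for imaginary parts. Hence $\mathbb E\sup_{\mathcal N}\|h_S\|_1\le\eta$, where
$$\eta=\max\Big\{2p+8\mu\sqrt{2k\log2N},\ (\log M)^{-1/2}\Big\}=o(1).$$

*Step 2: small entries.* Put $\tau=\mu/\log^2M$ and
$$W=\sup_{h\in\mathcal N}\sum_j\delta_j\min\{|h_j|/\tau,1\}.$$
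Then $\mathbb EW\le\eta/\tau$. As a supremum of sums of independent $[0,1]$-valued terms, $W$ is self-bounding. It therefore satisfies [15, Thm. 6.12]
$$\Pr(W\ge\mathbb EW+u)\le\exp\Big(-\frac{u^2}{2\mathbb EW+2u/3}\Big).$$
So $\Pr(W\ge2\eta/\tau)\le\exp(-3\eta/(8\tau))$. This is $\exp(-\Omega(\sqrt M\log^{3/2}M))$, which is negligible because $\log(1/p)\le\log N$.

*Step 3: large entries.* Splitting $h\in\mathcal N$ into real and imaginary parts shows that $h=-\Gamma h$ is a convex combination of $0$ and the vectors $\pm2\Gamma e_j$, $\pm2i\Gamma e_j$. By Hoeffding's inequality, some average $\hat h$ of $O(\log^5M)$ of these vectors satisfies $\|\hat h-h\|_\infty\le\tau/3$.

The set $T=\{j:|\hat h_j|>2\tau/3\}$ contains every $j$ with $|h_j|>\tau$, and $|T|\le3/\tau$. As $h$ varies, only $\exp(O(\log^6M))$ such sets arise.

Suppose that $W<2\eta/\tau$, and that $\|h_S\|_1\ge\rho$ for some $h\in\mathcal N$. Entries of modulus at most $\tau$ contribute less than $2\eta$ to $\|h_S\|_1$, and every entry has modulus at most $\mu$. So $|S\cap T|\ge v$, where $v=\lceil(\rho-2\eta)\sqrt M\rceil$. By a union bound, the probability that this holds for one of the sets $T$ is at most
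$$e^{O(\log^6M)}\Big(\frac{3ep}{\tau v}\Big)^v=p^{(\rho-o(1))\sqrt M}.$$
Here we used $1/(\tau v)=O(\log^2M)$ and $p\le1/M$. ∎

*Proof of Theorem 6.1:* Lemma 6.1 gives the upper bound in Part I with $\rho=1$, and in Part II with $\rho=\frac12$.

For the lower bounds, let $h$ be the flat real null vector of Theorem 3.1, with $t$ as in Theorem 5.3 and entries in $\{0,\pm1\}$. Its weight is $w=(1+o(1))\sqrt M$, and $w\le k/2$. A fixed set of $v\le k/2$ columns lies in $S$ with probability at least $(p/2)^v$. Taking the support of $h$ proves Part I.

For Part II, fix a subset $T$ of the support of $h$ with $|T|=\lfloor w/2\rfloor+1$. With probability at least $(p/4)^{|T|}$, we have $T\subseteq S$ and the signs of $\alpha$ and $h$ agree on $T$. Then, for small $\epsilon>0$,
$$\|\alpha-\epsilon h\|_1\le\|\alpha\|_1-\epsilon|T|+\epsilon(w-|T|)<\|\alpha\|_1,$$
so Basis Pursuit fails. ∎

## VII. Conclusion

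For even $m$ with $m/2$ composite, the Dirac comb overestimates the spark of the extended Kerdock frame by a factor of $2-o(1)$, and no larger improvement is possible. For these $m$, the new null vectors settle the first-order value of the worst-case threshold, of the sparsity of a null space basis, and of the average-case error exponents in the range of Theorem 6.1.

The exact spark is not determined here. When $4\mid m$, it lies between $\sqrt M+2$ and $\sqrt M+M^{1/4}$, and these bounds agree at $m=4$. The leading constant remains open when $m$ is odd or twice a prime. We have not addressed the spark of Delsarte-Goethals frames of order $r\ge1$.
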